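\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

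\title{U-centering on arbitrary designs:\\
exact minimax variance under an evaluation budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order U-centering gives an unbiased estimator of the covariance
between the highest Hoeffding components of two kernels with $r$ arguments.
Zhang (2026) established this for arrays observed on all $\binom nr$ subsets
of the sample. We extend the theorem to any family of subsets and prove that
the resulting estimator is optimal. If the family leaves $d$ residual degrees
of freedom, the standardized variance under independence is $1/d$. No
unbiased procedure has a smaller worst case, even if it is nonlinear,
randomized, and chooses adaptively among families with at most $d$ degrees of
freedom.

The minimax variance with $m$ evaluations is therefore the reciprocal of the
largest residual dimension of $m$ subsets. It is finite exactly when
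$m\ge2^r$. For $m=\binom kr$, we show that complete U-centering of $k$
observations is exactly minimax, however many further observations are
available, once $k\ge\min\{3r-1,\,2r+2\log_2r+6\}$. It is within a factor
of four for every $k\ge2r$. The underlying rank inequality for inclusion
matrices was known for sufficiently large $k$, and our threshold is optimal
up to the additive logarithmic term.

For pair kernels we find the minimax variance at every budget $m\ge10$ and
attain it in $O(m)$ operations. For kernels without symmetry, the minimax
variance with $k^r$ evaluations is $(k-1)^{-r}$.
\end{abstract}

\section{Introduction}

Unbiased estimators of squared distance covariance and of the
Hilbert--Schmidt independence criterion (HSIC) are inner products of
U-centered pair arrays \cite{SzekelyRizzo,Song}. Zhang \cite{Zhang}
identified U-centering as a least-squares residual and extended it to kernels
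with $r$ arguments. That theory needs the kernels on every $r$-subset of the
sample, so it does not apply when entries are missing or too costly to
compute. It also leaves open whether the same number of evaluations could be
spent better on a larger sample. We address both points. Write
\[
 [n]=\{1,\ldots,n\},\qquad \cI_{n,r}=\{I\subseteq[n]:|I|=r\}.
\]
Let $O_i=(X_i,Y_i)$, $i\in[n]$, be independent and identically distributed,
with $n\ge2r$. Symmetric square-integrable kernels $a$ and $b$ give arrays
$A_I=a(X_I)$ and $B_I=b(Y_I)$ on $\cI_{n,r}$. If $\E_i$ integrates out the
$i$th argument, the highest Hoeffding component of $a$ is
$a_r=\prod_{i=1}^r(\Id-\E_i)a$ \cite{Hoeffding}. Put
\[
 \Theta_r=\E\{a_r(X_I)b_r(Y_I)\},\qquad
 \sigma_a^2=\E\{a_r(X_I)^2\},\qquad \sigma_b^2=\E\{b_r(Y_I)^2\}.
\]
For $r=2$, the pairing $\Theta_r$ covers squared distance covariance and HSIC.

Let $\cU_{n,r}$ be the projector that removes all effects of fewer than $r$
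labels. Its rank is $d_{n,r}=\binom nr-\binom n{r-1}$. The main results of
\cite[Theorems~6.4 and~6.5, Proposition~6.7]{Zhang} state that
\begin{equation}\label{eq:source}
 \Cov(\cU_{n,r}A,\cU_{n,r}B)=\Theta_r\,\cU_{n,r},
\end{equation}
that $T_{n,r}=\inner{\cU_{n,r}A}{\cU_{n,r}B}/d_{n,r}$ is unbiased for
$\Theta_r$, and that its variance under independence of $X$ and $Y$ is
$\sigma_a^2\sigma_b^2/d_{n,r}$.

We call any family $E\subseteq\cI_{n,r}$ a \emph{design}. Fitting the
lower-order effects on $E$ alone leaves a residual space of some dimension
$d(E)$, and the three statements above remain true with $d(E)$ in place of
$d_{n,r}$. This step is short. Our main result is its converse. Let
$V_{n,r}(m)$ be the smallest worst-case value of
$\Var(T)/(\sigma_a^2\sigma_b^2)$ under independence, over all unbiased
procedures $T$ that evaluate the kernels on at most $m$ subsets, chosen
adaptively. Then
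\begin{equation}\label{eq:minimax}
 V_{n,r}(m)=\frac1{\max\{d(E):E\subseteq\cI_{n,r},\ |E|\le m\}}.
\end{equation}
We go on to study the maximum. For integers $k\le n$ we prove
\begin{equation}\label{eq:complete-optimal}
 V_{n,r}\left(\binom kr\right)=\frac1{d_{k,r}}
 \qquad\text{if}\qquad
 k\ge k_0(r):=\min\{3r-1,\ 2r+2\log_2r+6\}.
\end{equation}
U-centering itself requires $k\ge2r$, so \eqref{eq:complete-optimal} omits
only $O(\log r)$ values of $k$. For those we lose a factor of at most four.

Incomplete U-statistics and their designs go back to Blom \cite{Blom} and Lee
\cite{Lee}; see \cite{MiglioliAwan} for recent work. Block and incomplete
versions of HSIC appear in \cite{ZhangFilippi,Lim}. These methods average a
fixed statistic over selected subsets, whereas \eqref{eq:minimax} compares
all unbiased procedures. The minimax bounds for HSIC in
\cite{KalinkeSzabo,Cribeiro} concern rates in the sample size, without a
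limit on evaluations. When $n=k$, optimality of $T_{k,r}$ follows from Halmos
\cite{Halmos}; the content of \eqref{eq:complete-optimal} lies in $n>k$.

The closest earlier work on the maximum in \eqref{eq:minimax} is
combinatorial, since $|E|-d(E)$ is the rank of the inclusion matrix of
$(r-1)$-sets in $E$. Answering a question of Frankl and Tokushige, Keevash
\cite[Theorem~5]{Keevash} proved that this rank is at least $\binom x{r-1}$
when $|E|=\binom xr$ and $x$ is sufficiently large in terms of $r$. His
theorem also treats smaller subsets, which we do not. Grosu, Person and
Szab\'o \cite{Grosu} study families close to a complete one. To reach the
threshold $k_0(r)$ we combine the rescaling of Barthe \cite{Barthe} and
Forster \cite{Forster} with Lov\'asz's form of the Kruskal--Katona theorem
\cite{Lovasz}. The statistical lower bound uses the symmetrization of Halmos
and a sequential Cram\'er--Rao argument with diffuse nuisance effects.

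The contributions are as follows.
\begin{itemize}
\item The covariance identity and its consequences hold on every design with
$d(E)>0$. This condition is also necessary for nonnegative unbiased
estimation of $\sigma_a^2$.
\item The residual statistic is exactly minimax among unbiased procedures.
Each residual entry is minimax for its Hoeffding component among all
estimators based on the design.
\item Complete designs have the largest residual dimension for their size
when $k\ge k_0(r)$, and they are the only designs that attain it.
\item The identity and the minimax theorem extend to kernels without symmetry.
\end{itemize}

Section~\ref{sec:design} develops U-centering on a design.
Section~\ref{sec:minimax} states the lower bounds, and
Section~\ref{sec:budget} optimizes over designs. The longer proofs are in
the appendices.

\section{U-centering on an arbitrary design}
\label{sec:design}

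\subsection{Designs and residual spaces}

Arrays carry the inner product $\inner fg=\sum_If_Ig_I$. The margin operator
$D$ maps an array on $r$-sets to the array
$(Df)_J=\sum_{I\supset J}f_I$ on $(r-1)$-sets. Its adjoint is
$(D^*g)_I=\sum_{J\subset I}g_J$.

\begin{definition}[U-centering on a design]
For a finite family $E$ of $r$-sets, let
\[
 \cH_E=\{f:f_I=0\text{ for }I\notin E,\ Df=0\},\qquad d(E)=\dim\cH_E,
\]
and let $\cU_E$ be the orthogonal projector onto $\cH_E$.
\end{definition}

Thus $\cU_EA$ is the least-squares residual from fitting $D^*g$ to the
entries $A_E=(A_I)_{I\in E}$. For $E=\cI_{n,r}$ it equals $\cU_{n,r}A$
\cite[Theorem~5.2]{Zhang}. If $|S|<r$, then
$\sum_{J\supseteq S}(Df)_J=(r-|S|)\sum_{I\supseteq S}f_I$. Hence
\begin{equation}\label{eq:margins}
 \sum_{I\supseteq S}f_I=0\qquad(f\in\cH_E,\ |S|<r).
\end{equation}
These constraints force a residual array to spread out.

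\begin{lemma}\label{lem:spread}
Let $f\in\cH_E$ have $f_I\ne0$, and let $(\mu_J)_{J\in E}$ be positive
weights. For $R\subseteq I$ put $\nu_I(R)=\sum_{J\in E:\,J\cap I=R}\mu_J$.
Then every $\nu_I(R)$ is positive, and
\[
 \sum_{J\in E}\frac{f_J^2}{\mu_J}\ge f_I^2\sum_{R\subseteq I}\frac1{\nu_I(R)}.
\]
\end{lemma}

\begin{proof}
Inclusion--exclusion and \eqref{eq:margins} give
\[
 \sum_{J:\,J\cap I=R}f_J
 =\sum_{R\subseteq S\subseteq I}(-1)^{|S|-|R|}\sum_{J\supseteq S}f_J
 =(-1)^{r-|R|}f_I .
\]
So each class $\{J\in E:J\cap I=R\}$ is nonempty. Apply Cauchy--Schwarz in
each class and add the results.
\end{proof}

In particular, $d(E)>0$ requires $2r$ labels and $2^r$ subsets. The latter is
the bound of Frankl and Pach for null designs \cite{FranklPach}. Both are
attained by the sets that take one label from each of $r$ disjoint pairs,
with alternating signs. Liu and Owen \cite{LiuOwen} use this contrast in
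sensitivity analysis.

Now take unit weights and let $f$ be column $I$ of $\cU_E$, so that
$\norm f^2=f_I=(\cU_E)_{II}$. Whenever this entry is positive, the lemma and
$\sum_R\nu_I(R)=|E|$ give
\begin{equation}\label{eq:leverage}
 (\cU_E)_{II}\le
 \Bigl(\sum_{R\subseteq I}\frac1{|\{J\in E:J\cap I=R\}|}\Bigr)^{-1}
 \le\frac{|E|}{4^r}.
\end{equation}

\subsection{Residual covariance and unbiasedness}

\begin{theorem}[Residual identities on a design]\label{thm:design}
Let $E\subseteq\cI_{n,r}$ have $d(E)>0$. Put $u=\cU_EA$, $v=\cU_EB$, and
$T_E=\inner uv/d(E)$. Then $u$ and $v$ have mean zero, and for $I\in E$,
\[
 \Cov(u,v)=\Theta_r\,\cU_E,\qquad \E T_E=\Theta_r,\qquad
 \E\{u_I-a_r(X_I)\}^2=\{1-(\cU_E)_{II}\}\sigma_a^2 .
\]
If $X$ and $Y$ are independent, then $\Var(T_E)=\sigma_a^2\sigma_b^2/d(E)$.
\end{theorem}

\begin{proof}
We adapt the proof of \eqref{eq:source}. Put $\alpha_I=a_r(X_I)$ and
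$\beta_I=b_r(Y_I)$. In the Hoeffding decomposition, $A_I-\alpha_I$ is a sum
of terms $a_{|S|}(X_S)$ over $S\subsetneq I$. By \eqref{eq:margins},
$A-\alpha$ is orthogonal to $\cH_E$. Therefore $u=\cU_E\alpha$, and likewise
$v=\cU_E\beta$. Both $\alpha$ and $\beta$ have mean zero. For $I\ne J$,
integrating over an observation with label in $I\setminus J$ gives
$\E(\alpha_I\beta_J)=0$. Hence $\Cov(\alpha,\beta)=\Theta_r\Id$, and in the
same way $\Cov(\alpha)=\sigma_a^2\Id$ and $\Cov(\beta)=\sigma_b^2\Id$.

The first identity follows, and its trace is the second. The third is a
diagonal entry of $\Cov\{(\Id-\cU_E)\alpha\}$. Under independence, $\alpha$
and $\beta$ are independent, so
$\E\inner\alpha{\cU_E\beta}^2=\sigma_a^2\sigma_b^2\tr(\cU_E^2)
=\sigma_a^2\sigma_b^2d(E)$.
\end{proof}

For several kernels on one sample, the statistics $T_E$ form a Gram matrix.
They therefore give an unbiased positive semidefinite estimator of the
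covariance matrix of the highest components.

\subsection{Computation in linear time}

A design that is complete except for its last label reduces to one of order
$r-1$. For order zero we set $D=0$.

\begin{proposition}[Adding one label]\label{prop:update}
Let $k\ge2r-1$, $L\subseteq\cI_{k,r-1}$, and
$E=\cI_{k,r}\cup\{J\cup\{k+1\}:J\in L\}$. Put $c=k-2r+2$ and
\[
 A'_J=A_{J\cup\{k+1\}}-\frac1c\sum_{i\in[k]\setminus J}A_{J\cup\{i\}},
 \qquad J\in L,
\]
with $B'$ defined in the same way. Then $d(E)=d(\cI_{k,r})+d(L)$ and
\[
 \inner A{\cU_EB}=\inner A{\cU_{\cI_{k,r}}B}+\frac c{c+1}\inner{A'}{\cU_LB'}.
\]
\end{proposition}

\begin{proof}
Write an array on $E$ as $(h,g)$, with $h$ on $\cI_{k,r}$ and $g$ on $L$, and
let $D,D^*$ act on subsets of $[k]$. The array lies in $\cH_E$ exactly when
$Dg=0$ and $Dh=-g$. On $(r-1)$-sets, $DD^*$ and $D^*D$ have the same
off-diagonal entries, and their diagonal entries are $k-r+1$ and $r-1$. Thus
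$DD^*g=cg$ for $g\in\cH_L$. With $\iota g=(-D^*g/c,\,g)$ we obtain
$\cH_E=\cH_{\cI_{k,r}}\oplus\iota\cH_L$. The sum is orthogonal because the
range of $D^*$ is orthogonal to the kernel of $D$. Finally,
$\norm{\iota g}^2=(1+1/c)\norm g^2$ and $\inner A{\iota g}=\inner{A'}g$.
Expanding in an orthonormal basis of $\cH_L$ proves the formula.
\end{proof}

For $r=1$ this is Welford's update \cite{Welford}. For complete designs the
same splitting underlies the orthogonal basis in \cite{Filmus}.

Let $E_m$ consist of the first $m$ $r$-sets in colexicographic order. If
$\binom kr\le m<\binom{k+1}r$, then $E_m$ has the form in the proposition,
and $L$ is again an initial segment. If $k<2r-1$, then $\cU_{E_m}=0$.
Otherwise the complete part and its margins take $O(2^r\binom kr)$ operations
\cite[Section~6.5]{Zhang}. Recursion on $r$ therefore computes $T_{E_m}$ in
$O(2^rm)$ operations.

\section{Minimax optimality of the residual statistic}
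\label{sec:minimax}

\subsection{Sequential procedures and null risk}

For lower bounds it is enough to consider finitely supported laws on
$\mathbb N^2$. A \emph{procedure} observes $O_1,\ldots,O_n$ and an
independent random seed. It learns about the kernels only by
\emph{evaluating} subsets $I\in\cI_{n,r}$, each of which reveals
$(A_I,B_I)$. The next subset, the decision to stop, and the output $T$ are
arbitrary measurable functions of what has been observed.

The procedure is \emph{unbiased} if $T$ is integrable with $\E T=\Theta_r$
for every finitely supported law and all symmetric kernels. Its \emph{null
risk} $V(T)$ is the least constant such that
\[
 \Var(T)\le V(T)\,\sigma_a^2\sigma_b^2
\]
for all such kernels and laws with $X$ and $Y$ independent. If no constant
works, $V(T)=\infty$. Theorem~\ref{thm:design} gives $V(T_E)=1/d(E)$.

\begin{theorem}[Exact minimax variance]\label{thm:minimax}
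Let $T$ be an unbiased procedure. If the family $E$ of evaluated subsets
satisfies $d(E)\le d$ on every run, then $V(T)\ge1/d$, where $1/0=\infty$.
Consequently, when $d(E)>0$, the statistic $T_E$ has the least null risk
among unbiased procedures confined to $E$. Moreover, \eqref{eq:minimax}
holds for all $r\ge1$, $n\ge2r$, and $m\ge1$.
\end{theorem}

Appendix~\ref{app:minimax} contains the proof. We draw the kernels at random,
so that the arrays consist of white noise and large lower-order effects. Each
evaluation then adds about one unit of information if it raises the residual
dimension, and almost none otherwise.

\subsection{Nonnegativity and component estimation}

The other conclusions of Theorem~\ref{thm:design} are also best possible.

\begin{proposition}\label{prop:converse}
Fix $E\subseteq\cI_{n,r}$. Consider estimators that are functions of
$X_1,\ldots,X_n$, the entries $A_E$, and a seed. The requirements below are
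imposed for all finitely supported laws and symmetric kernels.
\begin{enumerate}
\item A nonnegative unbiased estimator of $\sigma_a^2$ exists if and only if
$d(E)>0$.
\item If $I\in E$ and $\E\{\widehat a-a_r(X_I)\}^2\le C\sigma_a^2$, then
$C\ge1-(\cU_E)_{II}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:converse}. For the complete design,
$1-(\cU_E)_{II}=r/(n-r+1)$. Zhang \cite[Section~6.7]{Zhang} showed that this
error is smallest among constant multiples of the residual. By part~2 it is
minimax among all estimators.

\section{Residual degrees of freedom under a budget}
\label{sec:budget}

\subsection{A bound in terms of shadows}

The \emph{shadow} $\partial_sF$ is the family of $s$-sets contained in some
member of $F$. Call a sequence $\phi_0,\ldots,\phi_r$ \emph{admissible} if
there are $c_0,\ldots,c_r\ge0$ with
\begin{equation}\label{eq:admissible}
 \phi_{r-|R|}=\sum_{S\subseteq R}c_{|S|}\qquad\text{for all }R\subseteq[r].
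\end{equation}
The termwise product of two admissible sequences is admissible, because its
coefficient at $S$ is $\sum_{S'\cup S''=S}c_{|S'|}c'_{|S''|}$. For
$0<t\le1$ the sequence $\phi_j=t^j$ is admissible, with
$c_s=t^{r-s}(1-t)^s$.

\begin{proposition}[Shadow bound]\label{prop:shadow}
Let $e_0=1$ and $e_1,\ldots,e_r>0$, and put
$N_s=\sum_{j}\binom{r-s}je_j$. Let $E$ be a finite family of $r$-sets with
$d(E)>0$, and suppose that
\begin{equation}\label{eq:shadow-hyp}
 |\partial_sF|\ge\binom rs\frac{|F|}{N_s}
 \qquad\text{for all }F\subseteq E\text{ and }0\le s\le r.
\end{equation}
If $\phi$ is admissible and $\phi_j\le e_j^{-2}$ for all $j$, then
\begin{equation}\label{eq:shadow}
 \frac{|E|}{d(E)}\ge\sum_{j=0}^r\binom rj\phi_je_j .
\end{equation}
If $\phi_j=e_j^{-2}$ for all $j$ and \eqref{eq:shadow} is an equality, then
$|E|=N_0$ and each label used by $E$ lies in exactly $N_1$ of its members.
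\end{proposition}

Appendix~\ref{app:shadow} gives the proof. It chooses weights that equalize
the diagonal of the weighted residual projector and then applies
Lemma~\ref{lem:spread}.

\subsection{Optimality of complete designs}

For real $x>2r-1$, write
\[
 \kappa=x-2r+1,\qquad \lambda_{x,r}=\frac{\kappa}{x-r+1}=1-\frac r{x-r+1}.
\]
For an integer $k$, the ratio $\lambda_{k,r}=d_{k,r}/\binom kr$ is the
number of residual degrees of freedom per evaluation in the complete design.

\begin{theorem}[Largest residual dimension]\label{thm:rank}
Let $x>2r-1$, and let $E$ be a nonempty family of at most $\binom xr$
$r$-sets on any number of labels.
\begin{enumerate}
\item In all cases, $d(E)\le(1-2^{-\kappa})^{-2}\lambda_{x,r}|E|$.
\item If $x\ge3r-1$, or if $x$ is an integer with $x\ge2r+2\log_2r+6$, then
$d(E)\le\lambda_{x,r}|E|$. Equality holds only when $x$ is an integer and $E$
is the complete design on $x$ labels.
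\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $d(E)>0$. Put $q=x-r$ and $e_j=\binom qj>0$. Vandermonde's
identity gives $N_s=\binom{x-s}{r-s}$. Lov\'asz's theorem
\cite[Exercise~13.31]{Lovasz} states that if $|F|=\binom yr$ with real
$y\ge r$, then $|\partial_sF|\ge\binom ys$. For nonempty $F\subseteq E$ we
have $y\le x$ and $\binom ys=\binom rs|F|/\binom{y-s}{r-s}$. This verifies
\eqref{eq:shadow-hyp}.

For $\eta\in\{1/2,1\}$, define
\[
 w_j=(q+1)\int_0^\eta t^j(1-t)^{q-j}\,dt .
\]
By the beta integral, $w_j\le1/e_j$, with equality for $\eta=1$. The binomial
theorem gives
\begin{equation}\label{eq:beta}
 \sum_j\binom rjw_j=\frac{1-(1-\eta)^\kappa}{\lambda_{x,r}},
 \qquad\text{and in particular}\qquad
 \sum_j\binom rj\frac1{e_j}=\frac1{\lambda_{x,r}} .
\end{equation}
Expanding $(1-t)^{r-j}=\{t+(1-2t)\}^{r-j}$ shows that $w$ has the form
\eqref{eq:admissible} with coefficients
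\[
 (q+1)\int_0^\eta t^{r-s}(1-2t)^s(1-t)^{q-r}\,dt .
\]
These are nonnegative if $\eta=1/2$ or $s$ is even. If $\eta=1$ and $s$ is
odd, the integral equals
\[
 \int_0^{1/2}(1-2t)^s\{t^{r-s}(1-t)^{q-r}-(1-t)^{r-s}t^{q-r}\}\,dt ,
\]
which is nonnegative when $q-r\ge r-1$, that is, when $x\ge3r-1$.

Take $\eta=1/2$, or take $\eta=1$ with $x\ge3r-1$. Then $\phi_j=w_j^2$ is
admissible. Proposition~\ref{prop:shadow}, Cauchy--Schwarz, and
\eqref{eq:beta} yield
\[
 \frac{|E|}{d(E)}\ge\sum_j\binom rjw_j^2e_j
 \ge\frac{\{\sum_j\binom rjw_j\}^2}{\sum_j\binom rj/e_j}
 =\frac{\{1-(1-\eta)^\kappa\}^2}{\lambda_{x,r}} .
\]
This proves part~1, and the inequality in part~2 for $x\ge3r-1$. In the
latter case, equality forces $|E|=\binom xr$ and forces $E$ to use
$rN_0/N_1=x$ labels, so $E$ is complete. The remaining integers are treated
in Appendix~\ref{app:log}.
\end{proof}

\begin{remark}[Sharpness of the threshold]\label{rem:sharp}
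For $r\ge3$, the inequality in part~2 is false at $x=2r-1$. Its right side
would be zero, but a design with $2^r\le\binom{2r-1}r$ members can have
$d(E)>0$. For $r\ge2$, uniqueness fails at $x=2r$. The sets $J\cup\{i\}$ with
$J\in\cI_{2r-1,r-1}$ and $i\in\{2r,2r+1\}$ number $\binom{2r}r$. Their
residual arrays are the pairs $(g,-g)$ with $Dg=0$, which form a space of
dimension $d_{2r-1,r-1}=d_{2r,r}$.
\end{remark}

\subsection{The minimax variance}

\begin{corollary}[Minimax variance at a given budget]\label{cor:budget}
Let $n\ge2r$.
\begin{enumerate}
\item $V_{n,r}(m)$ is finite if and only if $m\ge2^r$.
\item For integers $2r\le k\le n$,
\[
 \frac{(1-2^{-(k-2r+1)})^2}{d_{k,r}}
 \le V_{n,r}\left(\binom kr\right)\le\frac1{d_{k,r}} .
\]
The upper bound is an equality if $k\ge k_0(r)$, and for all $k$ if $r\le2$.
\item If the budget is $m=\binom xr$ with real $3r-1\le x\le n$, then
\[
 m-\binom{\lceil x\rceil}{r-1}\le d(E_m)\le\frac1{V_{n,r}(m)}
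 \le m-\binom x{r-1}.
\]
\item For $10\le m\le\binom n2$, the statistic $T_{E_m}$ attains
\[
 V_{n,2}(m)=\frac1{m-\bigl\lceil(1+\sqrt{1+8m})/2\bigr\rceil}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use \eqref{eq:minimax} throughout. Part~1 follows from the discussion
after Lemma~\ref{lem:spread}, and part~2 from Theorem~\ref{thm:rank}. When
$r\le2$, the only case with $k<k_0(r)$ is $(r,k)=(2,4)$. There, summing
\eqref{eq:leverage} gives $d(E)\le36/16$, so $d(E)\le2=d_{4,2}$.

For part~3, note that $\lambda_{x,r}m=m-\binom x{r-1}$. The design $E_m$ uses
$\lceil x\rceil$ labels, so $\cH_{E_m}$ is defined by at most
$\binom{\lceil x\rceil}{r-1}$ linear equations in $m$ unknowns. Part~4
follows from part~3 because $1/V_{n,2}(m)$ is an integer.
\end{proof}

For fixed $r$, the linear-time statistic $T_{E_m}$ is thus minimax up to a
factor $1+O(m^{-2/r})$. For comparison, let $r\ge2$. Disjoint complete blocks
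of size $k$ have null risk $1/(\lambda_{k,r}m)$. Averaging the order-$2r$
U-statistic kernel over disjoint subsets is the case $k=2r$, with null risk
$(r+1)/m$.

\subsection{Kernels without symmetry}

The definitions of $a_r$ and $\Theta_r$ make sense without symmetry. Arrays
are then indexed by tuples $(i_1,\ldots,i_r)$ of distinct labels. Identify
such a tuple with the $r$-set $\{(1,i_1),\ldots,(r,i_r)\}$ in
$[r]\times[n]$. This defines $\cU_E$, $d(E)$, and $T_E$ for a family $E$ of
tuples. In this subsection, procedures evaluate tuples, and unbiasedness and
null risk refer to all kernels.

\begin{theorem}[General kernels]\label{thm:ordered}
Theorem~\ref{thm:design} holds without symmetry if no two tuples in $E$ use
the same set of labels. An unbiased procedure with at most $m\ge2^r$
evaluations has null risk at least $(m^{1/r}-1)^{-r}$. If $m=k^r$ for an
integer $k$ and $n\ge rk$, this bound is attained by $T_E$, where $E$ is the
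Cartesian product of $r$ disjoint sets of $k$ labels.
\end{theorem}

\begin{proof}
The kernel $a-a_r$ is a sum of functions that each omit an argument, so
$\cU_E$ annihilates its array. The highest components on tuples with
different label sets are uncorrelated. These are the two facts used to prove
Theorem~\ref{thm:design}. For the product design, $\cH_E$ is a tensor
product of $r$ zero-sum spaces, so $d(E)=(k-1)^r$.

Appendix~\ref{app:minimax} proves $V(T)\ge1/d$ for tuples as well. It remains
to bound $d(E)$ for any family of at most $m=k^r$ tuples, with real $k\ge2$.
Take $e_j=(k-1)^j$, so that $N_s=k^{r-s}$ and $\phi_j=e_j^{-2}$ is
admissible. The shadow $\partial_sF$ is the disjoint union of the
$\binom rs$ projections of $F$ onto $s$ coordinates. By the Loomis--Whitney
inequality \cite{LoomisWhitney}, the geometric mean of their sizes is at
least $|F|^{s/r}\ge|F|/k^{r-s}$ for nonempty $F\subseteq E$. Hence
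\eqref{eq:shadow-hyp} holds, and \eqref{eq:shadow} gives
$d(E)\le(1-1/k)^r|E|\le(k-1)^r$.
\end{proof}

On the product design, $T_E$ is the classical highest-interaction mean
product of a crossed layout. The dimension bound in this case is closely
related to the weight hierarchy of product codes \cite{WeiYang}.

\section{Discussion}

The residual dimension determines how accurately $\Theta_r$ can be estimated
without bias under independence. U-centering attains this accuracy on every
design, and neither nonlinear processing nor adaptive evaluation improves the
worst case.

Two features of the criterion should be kept in mind. First, kernels are
accessed only through their values. A particular known kernel may admit
shortcuts, as distance covariance does on the line \cite{HuoSzekely}. Second,
the optimal designs use few observations, which can be inefficient under
dependence. Disjoint blocks of growing size can use the whole sample and
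still have null risk $\{1+o(1)\}/m$.

We have not determined whether \eqref{eq:complete-optimal} holds for
$r\ge3$ and $2r\le k<k_0(r)$. A proof at $k=2r$ would have to allow for the
second design in Remark~\ref{rem:sharp}.

\appendix

\section{Proofs of the statistical lower bounds}

\subsection{Symmetrization}

The following argument is due to Halmos \cite{Halmos}. Fix the kernels and
distinct points $o_1,\ldots,o_n$. Suppose $T$ has the same mean as a
symmetric statistic $T^0$ under every law $\sum_ip_i\delta_{o_i}$. The
difference of the means is a homogeneous polynomial of degree $n$ in $p$. It
vanishes on the simplex, so its coefficient of $p_1\cdots p_n$ is zero. Let
$\overline T$ be $T$ applied after a uniform random relabeling, which we
include in the seed. The vanishing coefficient says that
\begin{equation}\label{eq:halmos}
 \E(\overline T\mid O_1=o_1,\ldots,O_n=o_n)=T^0(o_1,\ldots,o_n).
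\end{equation}
Relabeling changes neither the distribution of the output nor the residual
dimension of a design.

\subsection{A sequential information bound}

Let $\cI$ be a finite family of $r$-sets. Restrict $D$ to $\R^{\cI}$ and put
$\Sigma=\Id+\tau^2D^*D$. For $E\subseteq\cI$, let $G_E$ be the inverse of the
principal submatrix of $\Sigma$ on $E$, padded with zeros. This submatrix has
eigenvalue one on $\cH_E$, and its other eigenvalues tend to infinity with
$\tau$. Thus
\begin{equation}\label{eq:G-limit}
 G_E\to\cU_E\qquad(\tau\to\infty).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $Q$ be a matrix on $\R^{\cI}$ with trace one. Suppose a sequential rule
with seed $\omega$ reads pairs $(A_I,B_I)$ and always stops at a design of
residual dimension at most $d$. Suppose its output satisfies
$\E_\omega T=\inner A{QB}$ for all real arrays $A,B$. If $A$ and $B$ are
independent $N(0,\Sigma)$ arrays, then
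\[
 \E T^2\ge\frac1{d+\varepsilon_\tau},
\]
where $\varepsilon_\tau$ depends only on $\cI$ and $\tau$ and tends to zero
as $\tau\to\infty$.
\end{lemma}

\begin{proof}
For $I\notin E$, let $h=h_{E,I}$ be the vector for which $\inner hA$ equals
$A_I-\E(A_I\mid A_E)$ divided by its standard deviation. Block inversion
gives $G_{E\cup\{I\}}=G_E+hh^{\mathsf T}$. By \eqref{eq:G-limit},
$hh^{\mathsf T}$ tends to $\cU_{E\cup\{I\}}-\cU_E$. This is a projector
orthogonal to $\cU_E$, of rank $\Delta=d(E\cup\{I\})-d(E)\in\{0,1\}$.
Therefore
\[
 \varepsilon_\tau:=\sum_{E\subseteq\cI}\ \sum_{I\in\cI\setminus E}
 \Bigl\{\bigl|\norm h^4-\Delta\bigr|+2\inner h{G_Eh}\Bigr\}\longrightarrow0 .
\]
Also $\E\inner h{G_EA}^2=\inner h{G_Eh}$, since $G_E\Sigma G_E=G_E$.

We may assume that no subset is read twice. After the rule stops, at time
$\ell$, read the remaining subsets in a fixed order. Let $E_j$ consist of the
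first $j$ subsets, let $\mathcal F_j$ be generated by the seed and the first
$j$ answers, and put
\[
 M_j=\inner{G_{E_j}A}{G_{E_j}B},\qquad M_0=0 .
\]
Consider the event that $E_{j-1}=E$ and the next subset is $I$. This event,
and the history on it, are determined by $(\omega,A_E,B_E)$. The variables
$Z=\inner hA$ and $Z'=\inner hB$ are independent standard normals,
independent of that triple. On this event,
\[
 M_j-M_{j-1}=\norm h^2ZZ'+Z\inner h{G_EB}+Z'\inner h{G_EA}.
\]
So $(M_j)$ is a square-integrable martingale, and the conditional variance
of this increment is $\norm h^4+\inner h{G_EA}^2+\inner h{G_EB}^2$. Each pair
$(E,I)$ occurs at most once in a run, and the numbers $\Delta$ up to time
$\ell$ sum to $d(E_\ell)$. Hence $\E M_\ell^2\le d+\varepsilon_\tau$.

The terminal value of the martingale is $M=\inner A{\Sigma^{-2}B}$. We may
assume $\E T^2<\infty$. Since $T$ is $\mathcal F_\ell$-measurable,
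\[
 \E(TM_\ell)=\E(TM)=\E\bigl\{\inner A{QB}\inner A{\Sigma^{-2}B}\bigr\}
 =\tr(Q\Sigma\Sigma^{-2}\Sigma)=1 .
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Random kernels (Theorem~\ref{thm:minimax})}
\label{app:minimax}

\begin{proof}
Call a sample \emph{untied} if its $X$-values are distinct and its $Y$-values
are distinct. At an untied sample, every pair of real arrays arises from some
symmetric kernels. By \eqref{eq:halmos} with $T^0=T_{n,r}$, the procedure
$\overline T$ at that sample satisfies the hypotheses of
Lemma~\ref{lem:gauss} with $Q=\cU_{n,r}/d_{n,r}$.

Let $X$ and $Y$ be independent and uniform on $[K]$. Take independent
standard normal variables $\xi[\cdot]$ and $\gamma[\cdot]$, indexed by
multisets of sizes $r$ and $r-1$, and define
\begin{equation}\label{eq:kernel}
 a(x_1,\ldots,x_r)=\xi[x_1,\ldots,x_r]+\tau\sum_{i=1}^r\gamma[x_j:j\ne i].
\end{equation}
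Let $b$ be an independent copy of $a$. The $\gamma$ terms do not contribute
to $a_r$, and the Hoeffding projection is a contraction. Thus
$\sigma_a^2\le K^{-r}\sum_{x\in[K]^r}\xi[x]^2$, and
$\sigma_a^2\sigma_b^2$ has mean at most one over the kernels.

Given an untied sample, $A$ and $B$ are independent $N(0,\Sigma)$ arrays.
For every realization of the kernels, $\E\overline T=\Theta_r=0$. If $V(T)$
is finite, averaging its defining inequality over the kernels gives
\[
 V(T)\ge\E\overline T^{\,2}
 \ge\frac{\Pr(\text{the sample is untied})}{d+\varepsilon_\tau}.
\]
Let $K\to\infty$ and then $\tau\to\infty$ to obtain $V(T)\ge1/d$. The two
consequences follow from $V(T_E)=1/d(E)$.

For Theorem~\ref{thm:ordered}, let $\cI$ be the family of tuples of distinct
labels. Let $Q$ be the average of $\cU_{E'}$ over all Cartesian products $E'$
of $r$ disjoint pairs of labels. Each has $d(E')=1$, so $\tr Q=1$, and
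$T^0=\inner A{QB}$ is a symmetric unbiased statistic. In \eqref{eq:kernel},
index $\xi$ by tuples and use a separate tuple-indexed family $\gamma_i$ for
each omitted position $i$. At an untied sample all arrays are again
attainable, and the random arrays again have covariance $\Sigma$. The
preceding two paragraphs then give $V(T)\ge1/d$ without further change.
\end{proof}

\subsection{Nonnegativity and components (Proposition~\ref{prop:converse})}
\label{app:converse}

\begin{proof}
If $d(E)>0$, then $\norm{\cU_EA}^2/d(E)$ is nonnegative and unbiased. Suppose
that $d(E)=0$ and that $T$ is nonnegative and unbiased. Fix distinct values
$x_1,\ldots,x_n$. Every array on $E$ is the restriction of some $D^*g$, so it
arises from a kernel of the form $\sum_i\gamma[x_j:j\ne i]$. Such a kernel has
$\sigma_a^2=0$. Under the uniform law on the chosen values, the sample
$(x_1,\ldots,x_n)$ has positive probability. Hence $T=0$ for almost every seed
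at this sample, whatever $A_E$ is. The same holds for every reordering.
Applying \eqref{eq:halmos} with $Y=X$ and $b=a$ gives
$\norm{\cU_{n,r}A}^2=0$ for all $A$, which contradicts $d_{n,r}>0$.

For part~2, use the random kernel \eqref{eq:kernel}, and let expectations
include the kernel. Then $\E\{\widehat a-a_r(X_I)\}^2\le C$. The $\E_i$ are
commuting orthogonal projectors, so
$\Id-\prod_i(\Id-\E_i)\preceq\sum_i\E_i$. Each value of $\E_i\xi$ is a mean
of $K$ independent standard normals. Therefore
$\E\{\xi[X_I]-a_r(X_I)\}^2\le r/K$. Given distinct $X$-values, the
conditional variance of $\xi[X_I]$ given $A_E$ is $1-(G_E)_{II}$. Hence
\[
 \bigl(\sqrt C+\sqrt{r/K}\bigr)^2\ge\E(\widehat a-\xi[X_I])^2
 \ge\Pr(X_1,\ldots,X_n\text{ distinct})\,\{1-(G_E)_{II}\}.
\]
Let $K\to\infty$ and apply \eqref{eq:G-limit}.
\end{proof}

\section{The shadow bound}
\label{app:shadow}

\begin{proof}[Proof of Proposition~\ref{prop:shadow}]
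Let $\lambda>0$ be the maximum of $d(F)/|F|$ over nonempty $F\subseteq E$,
and let $F$ be an inclusion-minimal maximizer. Since $|E|/d(E)\ge1/\lambda$,
it suffices to bound $1/\lambda$ from below.

\medskip
\noindent\emph{Choice of weights.}
This step is the rescaling of \cite{Barthe,Forster}. Let $\zeta_I$, $I\in F$,
be the rows of a matrix whose columns form a basis of $\cH_F$, written as
column vectors. For a nonempty proper subfamily $F'$ of $F$, minimality gives
\[
 \rank(\zeta_I:I\in F')=d(F)-d(F\setminus F')>\lambda|F'| .
\]
For $t\in\R^F$, put
\[
 \Gamma(t)=\sum_{I\in F}\exp(t_I)\,\zeta_I\zeta_I^{\mathsf T},\qquad
 \Phi(t)=\log\det\Gamma(t)-\lambda\sum_{I\in F}t_I .
\]
Adding a constant to all coordinates leaves $\Phi$ unchanged. Sort the
coordinates as $t_{(1)}\ge t_{(2)}\ge\cdots$, and let $F_j$ index the first
$j$. Choose a basis from the $\zeta_I$ greedily in this order. Keeping only
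its term in the Cauchy--Binet expansion and summing by parts gives
\[
 \Phi(t)\ge\sum_{j<|F|}(t_{(j)}-t_{(j+1)})
 \{\rank(\zeta_I:I\in F_j)-\lambda j\}-C_1
 \ge C_2(\max t-\min t)-C_1 ,
\]
where $C_1$ and $C_2>0$ do not depend on $t$. So $\Phi$ has a minimizer.
There, with $\mu_I=\exp(-t_I)$, the vanishing of the gradient reads
$\zeta_I^{\mathsf T}\Gamma^{-1}\zeta_I=\lambda\mu_I$.

Fix $I\in F$. The array $f_J=\zeta_J^{\mathsf T}\Gamma^{-1}\zeta_I$ belongs
to $\cH_F$ and satisfies $f_I=\sum_Jf_J^2/\mu_J=\lambda\mu_I$.
Lemma~\ref{lem:spread}, applied to $F$, gives
\begin{equation}\label{eq:balanced}
 \frac1\lambda\ge\mu_I\sum_{R\subseteq I}\frac1{\nu_I(R)} .
\end{equation}

\medskip
\noindent\emph{Passing to shadows.}
For $S\subseteq I$, put $\mu(S)=\sum_{J\in F:\,J\supseteq S}\mu_J$. Then
\[
 \sum_{S\subseteq R\subseteq I}\nu_I(R)=\mu(S),\qquad
 \sum_{S\subseteq R\subseteq I}e_{r-|R|}=N_{|S|}.
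\]
Using $\phi_je_j^2\le1$, then \eqref{eq:admissible}, and then
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 \sum_{R\subseteq I}\frac1{\nu_I(R)}
 \ge\sum_{S\subseteq I}c_{|S|}\sum_{S\subseteq R\subseteq I}
 \frac{e_{r-|R|}^2}{\nu_I(R)}
 \ge\sum_{S\subseteq I}c_{|S|}\frac{N_{|S|}^2}{\mu(S)} .
\end{equation}
Substitute this into \eqref{eq:balanced} and average over $I\in F$. The
weights cancel, because $\sum_{I\supseteq S}\mu_I/\mu(S)=1$ for each $S$ in a
shadow of $F$. With \eqref{eq:shadow-hyp}, we obtain
\[
 \frac1\lambda\ge\sum_sc_sN_s^2\frac{|\partial_sF|}{|F|}
 \ge\sum_s\binom rsc_sN_s
 =\sum_{S\subseteq R\subseteq[r]}c_{|S|}e_{r-|R|}
 =\sum_j\binom rj\phi_je_j .
\]

\medskip
\noindent\emph{Equality.}
Suppose $\phi_j=e_j^{-2}$ and \eqref{eq:shadow} is an equality. Since
$c_0=\phi_r>0$, the Cauchy--Schwarz step for $S=\varnothing$ in \eqref{eq:cs}
is an equality for every $I\in F$. Thus $\nu_I(R)/e_{r-|R|}$ does not depend
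on $R$, and $R=I$ shows that it equals $\mu_I$. It follows that
$\mu(S)=\mu_IN_{|S|}$ for all $S\subseteq I$. Taking $S=\varnothing$ shows
that the weights are constant and $|F|=N_0$. Condition \eqref{eq:shadow-hyp}
with $s=0$ gives $|E|\le N_0$, so $F=E$. Taking $|S|=1$ proves the last
assertion.
\end{proof}

\section{Complete designs near the critical size}
\label{app:log}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:rank}]
Let $x=k$ be an integer with $2r+2\log_2r+6\le k\le3r-2$, and put $z=k-r+1$.
Then
\[
 2^\kappa\ge128r^2,\qquad 7\le\kappa\le r-1,\qquad z\le2r-1 .
\]
Suppose $d(E)\ge\lambda_{k,r}|E|$. We show that $E$ is complete on $k$
labels, which proves both assertions. Write $\rho(F)=|F|-d(F)$, and let $F$
be a minimal nonempty subfamily of $E$ with $\rho(F)\le(r/z)|F|$.

\medskip
\noindent\emph{At most $k$ labels.}
If $F$ uses at most $k$ labels, the count at $R$ in \eqref{eq:leverage} is at
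most $\binom{k-r}{r-|R|}$. By \eqref{eq:beta},
$(\cU_F)_{II}\le\lambda_{k,r}$ for all $I\in F$, with equality only if every
count is maximal. Since $\tr\cU_F\ge\lambda_{k,r}|F|$, equality holds. So $F$
is complete on $k$ labels, and $E=F$.

\medskip
\noindent\emph{Deleting a label.}
Suppose instead that $F$ uses at least $k+1$ labels. Some label $i$ then lies
in a fraction $p$ of its members, where $0<p\le r/(k+1)$. Put
\[
 F_0=\{I\in F:i\notin I\},\qquad F_1=\{I\setminus\{i\}:i\in I\in F\}.
\]
Restriction to the sets containing $i$ maps $\cH_F$ into $\cH_{F_1}$ with
kernel $\cH_{F_0}$. Hence, as in \cite[Lemma~12]{Keevash},
\begin{equation}\label{eq:delete}
 \rho(F)\ge\rho(F_0)+\rho(F_1).
\end{equation}
Minimality gives $\rho(F_0)>(r/z)|F_0|$, and therefore
$\rho(F_1)<(r/z)|F_1|$.

Define $x_0\ge r$ and $x_1\ge r-1$ by $\binom{x_0}r=(1-p)\binom kr$ and
$\binom{x_1}{r-1}=p\binom kr$. These two quantities bound $|F_0|$ and $|F_1|$
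from above. Since $p<r/k$, we have $k-1<x_0<k$ and $x_1<k-1$.

We will apply part~1 of the theorem at order $r$ with parameter
$y\in[k-1,k]$, and at order $r-1$ with $y\in[k-4,k-1]$. In these ranges the
exponent in part~1 is at least $\kappa-2$, and the ratio $\lambda$ is at most
$(\kappa+1)/z\le r/z$. Also $(1-t)^{-2}\le1+9t/4$ for $0\le t\le1/16$. The
bound in part~1 thus exceeds $\lambda$ by at most
\[
 \frac rz\cdot\frac94\cdot2^{2-\kappa}\le\frac9{128rz}=:\varepsilon .
\]

\medskip
\noindent\emph{The family $F_1$ is large.}
If $x_1\le k-4$, then part~1 with $y=k-4$ gives
\[
 \frac{\rho(F_1)}{|F_1|}\ge\frac{r-1}{z-3}-\varepsilon
 =\frac rz+\frac{3r-z}{z(z-3)}-\varepsilon
 \ge\frac rz+\frac1{2z}-\varepsilon>\frac rz ,
\]
a contradiction. So $\delta=k-1-x_1$ lies in $(0,3)$. The number
$\theta=pk/r=\binom{x_1}{r-1}/\binom{k-1}{r-1}$ then satisfies
\begin{equation}\label{eq:theta}
 \frac18\le\prod_{j=0}^2\frac{k-r-j}{k-1-j}\le\theta\le\frac k{k+1},
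 \qquad
 \theta=\prod_{j=0}^{r-2}\Bigl(1-\frac\delta{z+j}\Bigr)
 \ge1-\frac{(r-1)\delta}z .
\end{equation}

\medskip
\noindent\emph{The gain from an extra label.}
For $y>r-1$, the derivative of $\binom yr$ with respect to $\binom y{r-1}$ is
\[
 \frac1r\Bigl\{y-r+1+\Bigl(\sum_{j=0}^{r-2}\frac1{y-j}\Bigr)^{-1}\Bigr\},
\]
which is positive and increasing. Hence $\binom y{r-1}$ is a concave function
of $\binom yr$. We have
$\binom{x_0}r=(1-\theta)\binom kr+\theta\binom{k-1}r$, so
$\binom{x_0}{r-1}\ge\binom k{r-1}-\theta\binom{k-1}{r-2}$. Part~1 with
$y=x_0$ now gives
\[
 \frac{\rho(F_0)}{|F|}
 \ge(1-p)\Bigl(\frac r{x_0-r+1}-\varepsilon\Bigr)
 =\frac{\binom{x_0}{r-1}}{\binom kr}-(1-p)\varepsilon
 \ge\frac rz-\frac{p(r-1)}z-(1-p)\varepsilon .
\]
Part~1 with $y=x_1$, together with \eqref{eq:theta}, gives
\[
 \frac{\rho(F_1)}{|F|}\ge p\Bigl(\frac{r-1}{z-\delta}-\varepsilon\Bigr)
 \ge\frac{p(r-1)}z+\frac{p(r-1)\delta}{z^2}-p\varepsilon
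 \ge\frac{p(r-1)}z+\frac{p(1-\theta)}z-p\varepsilon .
\]
By \eqref{eq:theta} and $k\ge7$, we have $\theta(1-\theta)\ge k/(k+1)^2$.
Thus $p(1-\theta)\ge r/(k+1)^2\ge1/(9r)$. Adding the two bounds and using
\eqref{eq:delete},
\[
 \frac{\rho(F)}{|F|}\ge\frac rz+\frac1{9rz}-\frac9{128rz}>\frac rz .
\]
This contradicts the choice of $F$.
\end{proof}

\end{document}
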